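# A sharp log²(1/ε) bound for linear consensus-subroutine methods over time-varying networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rogozin, Lukoshkin, Gasnikov, Kovalev and Shulgin solve smooth strongly convex decentralized problems by following each accelerated gradient step with a gossip subroutine. To leading order, their method takes $\frac{\tau}{\lambda}\sqrt{\kappa_g}\log^2(1/\varepsilon)$ communication rounds. Here $\kappa_g$ is the global condition number, and every $\tau$ rounds reduce disagreement by a factor $1-\lambda$. We determine how far this approach can be improved. We consider all linear methods that compute at most one gradient per round, keep it only after gossiping it, and use coefficients that are fixed in advance and common to all nodes. Memory and message size are unlimited. In the worst case over networks whose size does not depend on $\varepsilon$, the optimal coefficient of $\log^2(1/\varepsilon)$ as $\varepsilon\to0$ is exactly
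$$C^*=\frac{\tau}{8\,\log\frac1{1-\lambda}\,\log\frac1{1-1/\sqrt{\kappa_g}}}.$$
Hence no such method converges linearly in the number of rounds on all admissible networks. For small $\lambda$ and large $\kappa_g$, the known bound can be improved within this class by a factor of 8 and no more.

## 1 Introduction

Consider the problem
$$f(x)=\frac1n\sum_{i=1}^n f_i(x)\to\min_{x\in\mathbb R^d},\tag{1}$$
where $f_i$ is known only to node $i$ of a network. Let $X\in\mathbb R^{n\times d}$ have the nodes' vectors $x_i^\top$ as rows, and let $\bar x$ be their average. Put $F(X)=\sum_i f_i(x_i)$, so that $\nabla F(X)$ has rows $\nabla f_i(x_i)^\top$. Communication round $t$ multiplies such a matrix by a mixing matrix $W^t$.

A centralized method can be moved to a network by passing the result of each gradient step through a *consensus subroutine*, that is, several rounds of mixing. This was done for an accelerated method over time-varying networks in [1]. The resulting number of gradient computations is optimal up to a constant, but the number of rounds grows as $\log^2(1/\varepsilon)$.

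One could hope to remove the second logarithm by a better outer scheme, a better schedule of subroutine lengths, or extrapolation inside the subroutine. We show that no combination of these can do so, and we find the best constant they can reach.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. Logarithms are natural. For $0<\mu<L$ we use the notation
$$J=\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \Pi=I-J,\qquad s=\sqrt{\mu/L},\qquad q=1-s.$$

### 1.1 Related work

Multi-step consensus after each gradient step appears in [2], in D-NC [3] and in NEAR-DGD [4]. On static graphs, NEAR-DGD with linearly growing subroutine lengths takes $O(\log^2(1/\varepsilon))$ rounds. The closest work is [1], which adds an accelerated dependence on $\kappa_g$ and allows time-varying graphs.

Gradient tracking and primal-dual methods retain local gradients that have not been mixed, and they converge linearly [5]. ADOM+ [6] and Acc-GT with multi-step consensus [7] take $O(\chi\sqrt{\kappa_l}\log(1/\varepsilon))$ rounds. Here $\kappa_l$ is the local condition number, and $\chi$ plays the role of $\tau/\lambda$.

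The lower bounds of [8] for static graphs and of [6] for time-varying graphs count hops between distant groups of nodes. For global constants, Yarmoshik and Klimenko [10] recently proved the bound $\Omega(\chi\sqrt{\kappa_g}\log(n/\chi)\log(1/\varepsilon))$, extending the static result [9]. These bounds cover more algorithms than ours. For a fixed number of nodes, however, they are linear in $\log(1/\varepsilon)$, so they cannot separate consensus subroutines from tracking. The same is true of the rate bound for time-invariant linear methods in [11].

Without a network, the optimal linear rate is $q$. It is attained by the triple momentum method [13], and the matching lower bound is due to Drori and Taylor [12]. We build on both.

### 1.2 Summary of contributions

Our main result, Theorem 3.4, is a lower bound of $(1-\theta)C^*\log^2(1/\varepsilon)$ rounds, for any $\theta>0$ and all sufficiently small $\varepsilon$. It applies to the linear consensus-subroutine methods of Definition 3.2, under the assumptions of [1].

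In the hard instance, the number of nodes does not depend on $\varepsilon$. The local functions differ only by linear terms, so $\kappa_l=\kappa_g$. The mixing matrices are symmetric with positive entries, so the graph is complete and distances play no role. The proof has three ingredients.

- Tiny random fluctuations of the weights turn the fixed differences between local gradients into fresh noise in every round.
- On our random network, no linear filter removes this noise appreciably faster than plain gossip.
- The objective reveals its $j$-th coordinate only when the noise is below roughly $q^j$.

The $j$-th coordinate therefore costs a number of rounds proportional to $j$, and summing over $j$ gives the square.

Theorem 3.5 shows that the constant $C^*$ is attained by a method in the class that sends one vector per node per round.

## 2 Worst-case function

This section constructs a chain-like function that noise can switch off.

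### 2.1 Preliminaries

We start with a variant of the function in [12] that tolerates small nonzero coordinates. Fix $q_0\in(0,q)$. Choose $\nu>0$ so small that $\mu_0=\mu+\nu$ and $L_0=L-\nu$ satisfy $q_0<1-\sqrt{\mu_0/L_0}$. Put
$$M=L_0-\mu_0,\qquad \gamma=\sqrt{\mu_0L_0},\qquad c=\frac{L_0}{M}(\gamma-\mu_0-\gamma q_0^2),\qquad \beta=\frac{(1-\sqrt{\mu_0/L_0})^2-q_0^2}{2}.$$
Then $\beta>0$ and
$$c-\frac{\gamma(\gamma-\mu_0)}M=\frac{(L_0-\gamma)(\gamma-\mu_0)-L_0\gamma q_0^2}{M}=\frac{2L_0\gamma\beta}{M}\ge2\gamma\beta.\tag{2}$$

Given $R>0$ and $N\ge1$, let $r_j=R\sqrt{1-q_0^2}\,q_0^j$ and $r=(r_1,\dots,r_N)$, so that $\|r\|\le R$. For $w\in[0,1]^N$, set $w_0=1$ and $u_j=\gamma w_{j-1}-(\gamma-\mu_0)w_j$. For $a\in\mathbb R^N$, define
$$h(a)=\max_{w\in[0,1]^N}\Psi(a,w),\qquad \Psi(a,w)=-\sum_{j=1}^N\Big(r_ja_ju_j+\frac{r_j^2u_j^2}{2M}+c\,r_j^2w_j\Big).$$

**Lemma 2.1.** *The function $h$ is convex and $M$-smooth, with $|\partial_jh|\le\gamma r_j$ and $\nabla h(r)=-\mu_0r$. If $|a_k|\le\beta r_k$ for all $k\ge j$, then $\partial_kh(a)=0$ for all $k>j$.*

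*Proof.* The map $w\mapsto y=(-r_ju_j)_j$ is affine and invertible. In terms of $y$, the function $\Psi$ equals $\langle a,y\rangle-\|y\|^2/(2M)$ plus an affine function of $y$. So $h$ is the conjugate of a $1/M$-strongly convex function with compact domain. It is therefore convex and $M$-smooth, and $\partial_jh(a)=-r_ju_j$ at the maximizer. The bound on $\partial_jh$ follows from $|u_j|\le\gamma$.

Write $g_j=r_ja_j+r_j^2u_j/M$ and $g_{N+1}=0$. Then
$$\partial\Psi/\partial w_j=(\gamma-\mu_0)g_j-\gamma g_{j+1}-cr_j^2.$$
At $a=r$ and $w=\mathbf 1$ we have $u_j=\mu_0$ and $g_j=r_j^2L_0/M$. The derivative is zero for $j<N$ and positive for $j=N$. By concavity $w=\mathbf 1$ is the maximizer, so $\nabla h(r)=-\mu_0r$.

For the last claim, let $w$ maximize $\Psi(a,\cdot)$ on the face $w_j=\dots=w_N=0$. For $k\ge j$ we have $0\le u_k\le\gamma$, and hence $-\beta r_k^2\le g_k\le(\beta+\gamma/M)r_k^2$. By (2),
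$$\partial\Psi/\partial w_k\le r_k^2\big(2\gamma\beta+\gamma(\gamma-\mu_0)/M-c\big)\le0,\qquad k\ge j.$$
Thus $w$ is the maximizer on the whole cube, and it has $u_k=0$ for $k>j$. ∎

### 2.2 Construction of $f$

Fix $p\ge1$. We replace each coordinate of $h$ by a block $x_{(j)}=(x_{(j)}',x_{(j)}'')\in\mathbb R\times\mathbb R^p$, so that $d=N(p+1)$. Each block is compressed radially, a device also used in [15]. For $z=(z',z'')$, let
$$\varphi(z)=\omega(\|z\|)\,z',\qquad \omega(t)=\begin{cases}1,&t\le1,\\ 2/t-1/t^2,&t\ge1.\end{cases}$$
Put $\Lambda=3\gamma/\nu>1$ and $\alpha=\beta/(2\Lambda)<1$, and define
$$a_j(x)=\Lambda r_j\,\varphi\Big(\frac{x_{(j)}}{\Lambda r_j}\Big),\qquad H(x)=h(a(x)),\qquad f(x)=\frac{\mu_0}2\|x\|^2+H(x).\tag{3}$$
We call block $j$ of $x$ *closed* if $|x_{(j)}'|\le\alpha\|x_{(j)}''\|$.

**Lemma 2.2.** *The function (3) has the following properties.*

1. *It is $\mu$-strongly convex and $L$-smooth, and its minimizer has blocks $x^*_{(j)}=(r_j,0)$.*
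2. *Block $j$ of $\nabla H(x)$ has norm at most $\gamma r_j$.*
3. *If blocks $j,\dots,N$ of $x$ are closed, then blocks $j+1,\dots,N$ of $\nabla H(x)$ vanish.*

*Proof.* The function $\omega$ is $C^1$. With $t=\|z\|$, the Jacobian of $z\mapsto\omega(t)z$ is symmetric, and its eigenvalues $\omega(t)$ and $(t\omega(t))'$ lie in $(0,1]$. Hence $\|\nabla\varphi\|\le1$. The Hessian of $\varphi$ is zero for $t<1$. For $t>1$,
$$\|\nabla^2\varphi\|_2\le2|\omega'|+\max\{t|\omega''|,|\omega'|\}\le3,$$
because $|\omega'|=2(t-1)/t^3\le\frac12$ and $t|\omega''|=|4t-6|/t^3\le2$. So $a_j$ is $1$-Lipschitz, and its gradient is $\nu/(\gamma r_j)$-Lipschitz. Claim 2 now follows from Lemma 2.1.

For points $x,\tilde x$, write $a=a(x)$ and $\tilde a=a(\tilde x)$. The difference $H(\tilde x)-H(x)-\langle\nabla H(x),\tilde x-x\rangle$ equals
$$\big[h(\tilde a)-h(a)-\langle\nabla h(a),\tilde a-a\rangle\big]+\sum_j\partial_jh(a)\big[\tilde a_j-a_j-\langle\nabla a_j(x),\tilde x-x\rangle\big].$$
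The first bracket lies between $0$ and $\frac M2\|\tilde x-x\|^2$. Since $a_j$ depends only on block $j$, the sum is at most $\frac\nu2\|\tilde x-x\|^2$ in absolute value. Thus $f$ has strong convexity constant $\mu_0-\nu=\mu$ and smoothness constant $\mu_0+M+\nu=L$.

Near $x^*$ we have $a_j(x)=x_{(j)}'$, so $\nabla f(x^*)=0$ by Lemma 2.1. This proves claim 1.

Finally, $|\varphi(z)|\le2|z'|/\|z\|$ for $z\ne0$. A closed block therefore has $|a_j|\le2\alpha\Lambda r_j=\beta r_j$, and Lemma 2.1 gives claim 3. ∎

## 3 Algorithm and results

The method that attains our lower bound combines triple momentum [13] with linearly growing subroutine lengths, as in [2, 4]. As in [1], only one sequence is communicated. The call $\mathrm{Consensus}(V,T)$ multiplies $V$ by the next $T$ mixing matrices.

> **Algorithm 1.** Triple momentum with consensus subroutine
>
> Set $Y^0=Z^0=0$. For $k=0,1,2,\dots$:
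>
> 1. $V^k=qZ^k+s\big(Y^k-\frac1\mu\nabla F(Y^k)\big)$
> 2. $Z^{k+1}=\mathrm{Consensus}(V^k,T_k)$, where $T_k=\tau\big\lceil (k+1)\log q/\log(1-\lambda)\big\rceil$
> 3. $Y^{k+1}=q^2Y^k+\frac{s}{1+s}\big((2+q)Z^{k+1}-q^2Z^k\big)$

### 3.1 Consensus

We use the network model of [1].

**Assumption 3.1.** *The off-diagonal entries of $W^t$ are supported on the edges of an undirected graph $\mathcal G^t$. Also $W^t\mathbf 1=\mathbf 1$ and $\mathbf 1^\top W^t=\mathbf 1^\top$. For a given integer $\tau\ge1$, a given $\lambda\in(0,1)$ and all $t\ge0$,*
$$\|W^{t+\tau}\cdots W^{t+1}-J\|_2\le1-\lambda.$$

**Definition 3.2.** A *linear consensus-subroutine method* with $T$ rounds keeps a list $\mathcal M^t$ of $n\times d$ matrices. Initially the list contains only the starting point $0$. In round $t=1,\dots,T$, the method forms a linear combination $Y^t$ of the entries of $\mathcal M^{t-1}$. It then appends to the list
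$$W^t\nabla F(Y^t)\qquad\text{and}\qquad W^tZ\ \text{ for every }Z\in\mathcal M^{t-1}.$$
The output is a linear combination of the entries of $\mathcal M^T$. All coefficients are real numbers fixed in advance. They may depend on $\varepsilon$, on all parameters and even on the functions $f_i$, but not on the matrices $W^t$.

The coefficients may have any sign and size, and a gradient that is never used need not be computed. The class thus allows any linear outer scheme and any subroutine lengths $T_k\ge1$. It also allows any extrapolation after the first round of a subroutine. It contains the algorithm of [1], D-NC, NEAR-DGD and Algorithm 1. It excludes gradient tracking, which keeps $\nabla F(Y^t)$ itself.

### 3.2 Complexity results

**Assumption 3.3.** *Each $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth, with $\mu_i>0$, $\frac1n\sum_i\mu_i=\mu$ and $\frac1n\sum_iL_i=L$. Moreover, $\|x^*\|\le R$ and $\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le\zeta^2$.*

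Then $\kappa_g=L/\mu$ is the global condition number of [1]. With $\rho=(1-\lambda)^{1/\tau}$, the constant from the abstract is
$$C^*=\frac1{8\log(1/\rho)\log(1/q)}.$$

**Theorem 3.4 (lower bound).** *Fix $0<\mu<L$, $R>0$, $\zeta>0$, $\tau$, $\lambda$ and $\theta\in(0,1)$. There are $n$ and $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, there are functions $f_1,\dots,f_n$ with the following properties.*

1. *They satisfy Assumption 3.3 with $\mu_i=\mu$, $L_i=L$ and $d=O(\log(1/\varepsilon))$.*
2. *For every linear consensus-subroutine method with*
$$T\le(1-\theta)\,C^*\log^2(1/\varepsilon)$$
*rounds, there are symmetric matrices $W^t$ with positive entries, satisfying Assumption 3.1, on which the method fails. Namely, $f(x)-f(x^*)>\varepsilon$ for every row $x$ of the output and for the average of the rows.*

**Theorem 3.5 (upper bound).** *Under Assumptions 3.1 and 3.3, Algorithm 1 reaches $\max_if(y_i^k)-f(x^*)\le\varepsilon$ within*
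$$(1+o(1))\frac{\log(1/\varepsilon)}{2\log(1/q)}$$
*gradient computations per node and $(1+o(1))\,C^*\log^2(1/\varepsilon)$ rounds. For fixed $n,\mu,L,R,\zeta,\tau,\lambda$, the terms $o(1)$ tend to zero as $\varepsilon\to0$, uniformly over dimensions, functions and networks.*

The proofs are in Appendices A and B.

The bound stated in [1] is $(1+o(1))\frac\tau\lambda\sqrt{\kappa_g}\log^2(1/\varepsilon)$. The inequalities $x\le\log\frac1{1-x}\le\frac x{1-x}$ give
$$\frac{\tau(1-\lambda)(\sqrt{\kappa_g}-1)}{8\lambda}\le C^*\le\frac{\tau\sqrt{\kappa_g}}{8\lambda}.$$
So for $\lambda\le\frac12$ and $\kappa_g\ge2$, the entire product $\frac\tau\lambda\sqrt{\kappa_g}\log^2(1/\varepsilon)$ is necessary within the class. The largest possible gain over [1] tends to $8$ as $\lambda\to0$ and $\kappa_g\to\infty$.

## 4 Conclusion

Under the network assumption of [1], the second logarithm is inherent in linear consensus-subroutine methods. Together with [6, 7], this gives a separation: retaining unmixed gradients saves a factor of order $\log(1/\varepsilon)$, which no amount of memory for mixed vectors can replace.

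The lower bound is asymptotic in $\varepsilon$, and it uses dense matrices that are not positive semidefinite. We do not claim it for special weight rules such as Metropolis weights. Some restriction on adapting to the network is necessary, since nodes that may choose their own weights on a complete graph can average exactly in one round.

## A Proof of Theorem 3.4

Choose $q_0\in(0,q)$ and $\rho_0\in(0,\rho)$ such that
$$\frac1{8\log(1/\rho_0)\log(1/q_0)}>(1-\theta)C^*.\tag{4}$$
Fix $\rho_1\in(\rho_0,\rho)$ and an integer $m\ge1$ with $\sqrt{1+4/m}\le\rho_1/\rho_0$. Put
$$k_\pm=2+\lceil m(1\pm\rho_1)/2\rceil,\qquad p=k_++k_-,$$
so that $6\le p\le m+6$. We use the convention $1/0=\infty$.

### A.1 One random step

We need two inequalities saying that a random step is unlikely to cancel a given vector. Let $E$ be the orthogonal projection onto a uniformly random $k_-$-dimensional subspace of $\mathbb R^p$. The reflection $Q=I-2E$ is symmetric and orthogonal.

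**Lemma A.1.** *For all $u,w\in\mathbb R^p$,*
$$\mathbb E\,\|u+(\rho_1Q-I)w\|^{-1}\le\rho_0^{-1}\|u\|^{-1}.$$

*Proof.* We may assume $u\ne0$ and $w\ne0$, and by scaling $\|w\|=1$. The variable $\xi=\|Ew\|^2$ has the $\mathrm{Beta}(k_-/2,k_+/2)$ distribution. Hence
$$\mathbb E\,\xi^{-1}=\frac{p-2}{k_--2},\qquad \mathbb E\,(1-\xi)^{-1}=\frac{p-2}{k_+-2}.$$
Write $(\rho_1Q-I)w=aw+bz$, where $z\perp w$ is a unit vector and $b\ge0$. The numbers $a,b$ are functions of $\xi$, with
$$b^2=4\rho_1^2\,\xi(1-\xi),\qquad a^2+b^2=(1-\rho_1)^2(1-\xi)+(1+\rho_1)^2\xi.$$

Given $\xi$, rotation invariance makes $z$ uniform on the unit sphere of $w^\perp$. We generate it by first choosing a uniformly random three-dimensional subspace $U\subset w^\perp$, and then a uniform unit vector in $U$.

Condition on $\xi$ and $U$. Let $e\in U$ be a unit vector such that the projection of $u$ onto $U$ is a nonnegative multiple of $e$. By Archimedes' theorem, $\langle z,e\rangle$ is uniform on $[-1,1]$. So $\|u+aw+bz\|^2$ is uniform on $[d_-^2,d_+^2]$, where $d_\pm=\|u+aw\pm be\|$. The conditional mean of $\|u+aw+bz\|^{-1}$ is therefore $2/(d_++d_-)$.

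Ptolemy's inequality for the four points $0$, $-u$, $aw+be$, $aw-be$ gives
$$2b\,\|u\|\le(d_++d_-)\sqrt{a^2+b^2}.$$
Thus the conditional mean is at most $\sqrt{a^2+b^2}/(b\|u\|)$. Finally,
$$\mathbb E\,\frac{a^2+b^2}{b^2}=\frac{p-2}{4\rho_1^2}\Big(\frac{(1-\rho_1)^2}{k_--2}+\frac{(1+\rho_1)^2}{k_+-2}\Big)\le\frac{p-2}{m\rho_1^2}\le\frac1{\rho_0^2},$$
and Jensen's inequality completes the proof. ∎

Let $\Gamma=(A+A^\top)/\sqrt2$, where $A$ is an $n\times n$ matrix of independent standard normal variables. The next lemma adapts the classical proof of transience by superharmonic functions.

**Lemma A.2.** *Let $U\in\mathbb R^{n\times p}$ satisfy $U^\top U=\frac npI$. For all $u\in\mathbb R^p$ and $w\in\mathbb R^n$,*
$$\mathbb E\,\|u+U^\top\Gamma w\|^{-1}\le\min\{\|u\|^{-1},\|w\|^{-1}\}.$$

*Proof.* Assume $w\neq0$. The vector $g=U^\top\Gamma w$ is centered Gaussian with covariance $\Sigma=b^2(I+zz^\top)$, where $b=\sqrt{n/p}\,\|w\|\ge\|w\|$ and $z=U^\top w/b$. Since $\|z\|\le1$ and $p\ge6$, we have $\operatorname{tr}\Sigma\ge3\|\Sigma\|_2$.

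For $\delta>0$, the function $\psi(x)=(\|x\|^2+\delta)^{-1/2}$ satisfies
$$\operatorname{tr}(\Sigma\nabla^2\psi)\le\psi^3\,(3\|\Sigma\|_2-\operatorname{tr}\Sigma)\le0.$$
By the heat equation, $\mathbb E\,\psi(u+\sqrt t\,g)$ is nonincreasing in $t$. Letting $\delta\to0$ gives the bound $\|u\|^{-1}$.

For the other bound, $g$ is distributed as $bg_0$ plus an independent vector, where $g_0$ is standard normal. Among all translates of a ball, the centered one has the largest standard Gaussian measure. Hence
$$\mathbb E\|u+g\|^{-1}\le\mathbb E\|bg_0\|^{-1}\le b^{-1}(p-2)^{-1/2}\le\|w\|^{-1}.\qquad∎$$

### A.2 Mixing matrices

Choose an integer $D\ge1$ such that $\rho_2:=\rho_1(D+p-1)/D<\rho$.

By [16], there is a finite set of unit vectors in $\mathbb R^p$ on which every polynomial of degree at most $D+1$ has the same average as on the unit sphere. List each of these vectors twice, obtaining $\phi_1,\dots,\phi_n$. This defines $n$, independently of $\varepsilon$.

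Let $b_i=\pm\phi_i$, with opposite signs on the two copies of each vector. Let $\Phi,B\in\mathbb R^{n\times p}$ have rows $\phi_i^\top$ and $b_i^\top$. Then
$$J\Phi=JB=0,\qquad \Phi^\top\Phi=B^\top B=\tfrac npI.$$

Let $\xi$ be the first coordinate of a uniform unit vector in $\mathbb R^p$, and define
$$K(Q)_{ij}=\frac{(1+\langle Q\phi_i,\phi_j\rangle)^D}{n\,\mathbb E(1+\xi)^D}.$$
This matrix is symmetric and nonnegative. Its rows sum to one by the averaging property, so $\|K(Q)-J\|_2\le1$. The two copies of a vector give equal columns, so $K(Q)B=0$. The averaging property also gives
$$K(Q)\Phi=\frac{\mathbb E\,\xi(1+\xi)^D}{\mathbb E(1+\xi)^D}\,\Phi Q=\frac D{D+p-1}\,\Phi Q,$$
where we used that $(1+\xi)/2$ has the $\mathrm{Beta}(\frac{p-1}2,\frac{p-1}2)$ distribution.

Consider a method with $T\ge1$ rounds. Take mutually independent copies $Q^t,\Gamma^t$ of $Q,\Gamma$, and for $t\le T$ set
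$$W^t=\rho_2K(Q^t)+(1-\rho_2)J+\eta\,\Pi\Gamma^t\Pi,\qquad \eta=\frac{\rho-\rho_2}{3n^2T}.$$
For $t>T$ set $W^t=J$. Each $W^t$ is symmetric with $W^t\mathbf 1=\mathbf 1$. For $t\le T$,
$$\Phi^\top W^t=\rho_1Q^t\Phi^\top+\eta\,\Phi^\top\Gamma^t\Pi,\qquad B^\top W^t=\eta\,B^\top\Gamma^t\Pi.\tag{5}$$

Since $\mathbb E\|\Gamma\|^2\le2n^2$, Markov's inequality gives $\sum_t\|\Gamma^t\|^2\le9n^2T$ with probability at least $7/9$. On this event $\eta\|\Gamma^t\|\le(\rho-\rho_2)/n$, and hence
$$W^t_{ij}\ge\frac{1-\rho}n>0,\qquad\|W^t-J\|_2\le\rho\qquad\text{for all }t,i,j.\tag{6}$$
Property (6) implies Assumption 3.1 on the complete graph, and also $\|W^t\|_2=1$.

### A.3 Gradient step

Let $N$ be the largest integer with $\mu r_N^2/2>\varepsilon$. Then
$$N=\frac{\log(1/\varepsilon)}{2\log(1/q_0)}+O(1).\tag{7}$$
Take $f$ from (3), put $\sigma=\zeta/\sqrt N$, and define
$$f_i(x)=f(x)+\sigma\sum_{j=1}^N\langle b_i,x_{(j)}''\rangle.$$
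These functions have average $f$, and $\|\nabla f_i(x^*)\|=\zeta$. By Lemma 2.2 they satisfy claim 1 of the theorem. They do not depend on the method.

The gradient in round $t$ is
$$\nabla F(Y^t)=\mu_0Y^t+\widehat B+G^t.$$
Here every block of columns of $\widehat B$ equals $(0,\sigma B)$, and $G^t$ has rows $\nabla H(y_i^t)^\top$.

A *filter* in $W^a,\dots,W^b$ is a linear combination, with deterministic coefficients, of the products $W^{t_k}\cdots W^{t_1}$ with $a\le t_1<\dots<t_k\le b$. The empty product $I$ is included. We claim that
$$Y^\ell=\sum_{t<\ell}P_{\ell t}\,W^t(\widehat B+G^t),\tag{8}$$
where $P_{\ell t}$ is a filter in $W^{t+1},\dots,W^{\ell-1}$.

Indeed, every entry of $\mathcal M^{\ell-1}$ has this form by induction. Multiplication by $W^\ell$ takes this form to the corresponding form for $\ell+1$, and
$$W^\ell\nabla F(Y^\ell)=\mu_0W^\ell Y^\ell+W^\ell(\widehat B+G^\ell).$$
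The output also has the form (8), with $\ell=T+1$.

### A.4 Consensus subroutine iterations

For a node $i$ and rounds $t<\ell\le T$, put
$$v_{i\ell t}=P_{\ell t}^\top e_i,\qquad S_{i\ell}=\sum_{t<\ell}B^\top W^tv_{i\ell t}\in\mathbb R^p,$$
where $e_i$ is the $i$-th standard basis vector. Let $G^t_{(k)}$ be the $k$-th block of columns of $G^t$. By (8), block $k$ of the query point $y_i^\ell$ equals
$$(0,\sigma S_{i\ell})+\sum_{t<\ell}(G^t_{(k)})^\top W^tv_{i\ell t}.\tag{9}$$
We regard $S_{i\ell}$ as noise. The next lemma says that a query cannot give much weight to a recent gradient without containing much noise.

**Lemma A.3.** *With probability at least $1/2$, for all $i$ and all $t<\ell\le T$,*
$$\|v_{i\ell t}\|\le\frac{24\,n^4T^5}{\rho-\rho_2}\,\rho_0^{-(\ell-t)}\,\|S_{i\ell}\|.\tag{10}$$

*Proof.* Fix $i,\ell$ and drop these indices. Let $\delta=1/(2nT^2)$. Let $\mathcal F_t$ be generated by all $Q^k,\Gamma^k$ with $k>t$, so that $v_t$ is $\mathcal F_t$-measurable.

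*Step 1: the noise controls $\Pi v_t$.* Let $S_t=\sum_{t\le k<\ell}B^\top W^kv_k$, so that $S_1=S$. By (5),
$$S_t=S_{t+1}+\eta B^\top\Gamma^t\Pi v_t,$$
and $S_{t+1}$ is $\mathcal F_t$-measurable. Lemma A.2 gives
$$\mathbb E\big[\|S_t\|^{-1}\mid\mathcal F_t\big]\le\min\big\{\|S_{t+1}\|^{-1},\ (\eta\|\Pi v_t\|)^{-1}\big\}.$$
Apply the first bound at times $1,\dots,t-1$ and the second at time $t$. The tower property yields $\mathbb E[\|S\|^{-1}\mid\mathcal F_t]\le(\eta\|\Pi v_t\|)^{-1}$. By Markov's inequality, with probability at least $1-\delta$,
$$\|S\|\ge\delta\eta\,\|\Pi v_t\|.\tag{11}$$

*Step 2: $\Pi v_t$ controls $Jv_t$.* The number $c_t=\mathbf 1^\top v_t$ is the sum of the coefficients of $P_{\ell t}$, so it is deterministic. For $t\le k<\ell$, let $v^{(k)}$ be obtained from $v_t$ by replacing $W^{t+1},\dots,W^k$ with $I$. Then $v^{(t)}=v_t$ and $v^{(\ell-1)}=c_te_i$.

In a transposed product the earliest matrix stands on the left, and each matrix occurs at most once. Hence, for $t<k<\ell$,
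$$v^{(k-1)}=v^{(k)}+(W^k-I)w^{(k)},$$
where $v^{(k)}$ and $w^{(k)}$ are $\mathcal F_k$-measurable. By (5),
$$\Phi^\top v^{(k-1)}=\Phi^\top v^{(k)}+(\rho_1Q^k-I)\Phi^\top w^{(k)}+\eta\,\Phi^\top\Gamma^k\Pi w^{(k)}.$$
Integrate over $\Gamma^k$ using Lemma A.2, and then over $Q^k$ using Lemma A.1. This gives
$$\mathbb E\big[\|\Phi^\top v^{(k-1)}\|^{-1}\mid\mathcal F_k\big]\le\rho_0^{-1}\|\Phi^\top v^{(k)}\|^{-1}.$$
Since $\|\Phi^\top e_i\|=1$, it follows that $\mathbb E\|\Phi^\top v_t\|^{-1}\le\rho_0^{-(\ell-t)}/|c_t|$.

We have $\|\Phi^\top v_t\|\le\sqrt n\,\|\Pi v_t\|$ and $|c_t|=\sqrt n\,\|Jv_t\|$. So, with probability at least $1-\delta$,
$$\|\Pi v_t\|\ge\delta\rho_0^{\ell-t}\|Jv_t\|.\tag{12}$$

*Step 3: union bound.* Together, (11) and (12) give $\|v_t\|\le2\eta^{-1}\delta^{-2}\rho_0^{-(\ell-t)}\|S\|$, which is (10). There are at most $nT^2/2$ triples $(i,\ell,t)$, and each fails with probability at most $2\delta$. ∎

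### A.5 Putting the proof together

Take a method with $1\le T\le(1-\theta)C^*\log^2(1/\varepsilon)$. (If $T=0$, the output is zero and the claim is immediate.) Since $\frac79+\frac12>1$, we can fix matrices that satisfy both (6) and (10). We show that $G^t_{(N)}=0$ for all $t\le T$ when $\varepsilon$ is small enough.

Suppose otherwise. For $j\le N$, let $t_j$ be the first round in which $G^t_{(k)}\ne0$ for some $k\ge j$. Then $t_1\le\dots\le t_N\le T$.

Fix $j<N$ and put $\ell=t_{j+1}$. By Lemma 2.2(3), some query point $y_i^\ell$ has a block $k\ge j$ that is not closed. Write this block as $(0,\sigma S_{i\ell})+\pi$, as in (9).

If $\|\pi\|\le\frac\alpha2\sigma\|S_{i\ell}\|$, then the first coordinate of the block is at most $\frac\alpha2\sigma\|S_{i\ell}\|$ in absolute value. The remaining part has norm at least $\frac12\sigma\|S_{i\ell}\|$, so the block would be closed. Therefore
$$\|\pi\|>\tfrac\alpha2\,\sigma\|S_{i\ell}\|.$$

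On the other hand, only rounds $t\ge t_j$ contribute to $\pi$. By Lemma 2.2(2), $\|G^t_{(k)}\|\le\sqrt n\,\gamma Rq_0^j$. Using (10), we get
$$\|\pi\|\le T\sqrt n\,\gamma Rq_0^j\cdot\frac{24n^4T^5}{\rho-\rho_2}\,\rho_0^{-(t_{j+1}-t_j)}\|S_{i\ell}\|.$$
These two inequalities force $S_{i\ell}\ne0$ and
$$(t_{j+1}-t_j)\log\frac1{\rho_0}>j\log\frac1{q_0}-\log\big(C_0T^6\sqrt N\big),\qquad C_0=\frac{48\,n^{9/2}\gamma R}{\alpha\zeta(\rho-\rho_2)}.$$
Summing over $j=1,\dots,N-1$ gives
$$T\log\frac1{\rho_0}\ge\frac{N(N-1)}2\log\frac1{q_0}-(N-1)\log\big(C_0T^6\sqrt N\big).$$

The constant $C_0$ depends neither on $\varepsilon$ nor on the method. By (7) and the assumed bound on $T$,
$$T\ge\frac{\log^2(1/\varepsilon)}{8\log(1/\rho_0)\log(1/q_0)}-O\big(\log(1/\varepsilon)\log\log(1/\varepsilon)\big).$$
By (4), this is a contradiction for all $\varepsilon$ below a threshold $\varepsilon_0$ that does not depend on the method.

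So every $G^t_{(N)}$ vanishes. By (8), every row $x$ of the output has $x_{(N)}'=0$, and so does the average of the rows. For any such point, strong convexity gives $f(x)-f(x^*)\ge\mu r_N^2/2>\varepsilon$. ∎

**Remark A.4.** The large number of nodes serves only to make the weights positive and the constant sharp. Assumption 3.1 also permits negative weights. In that case, list each of $\pm e_1,\dots,\pm e_p$ twice, and use $K(Q)=J+\frac pn\Phi Q\Phi^\top$ with $\rho_2=\rho_1$. Identities (5) and the norm bound in (6) still hold. Taking $\rho_1=\rho^2$, $\rho_0=\rho^3$ and $m=\lceil2/\log(1/\rho)\rceil$ gives the lower bound with $C^*/3$ in place of $C^*$, on $n=4p\le8\tau/\lambda+28$ nodes.

## B Proof of Theorem 3.5

### B.1 Outer loop

With exact averaging, one iteration of Algorithm 1 is the Lipschitz map $\mathcal T(y,z)=(y^+,z^+)$ given by
$$z^+=qz+s\big(y-\tfrac1\mu\nabla f(y)\big),\qquad y^+=q^2y+\tfrac s{1+s}\big((2+q)z^+-q^2z\big).$$
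It fixes $\xi^*=(x^*,x^*)$. The following estimate is known [13, 14]. We include the standard Lyapunov argument because we need it for arbitrary initial states.

**Lemma B.1.** *There is $C=C(\mu,L)$ such that $\|\mathcal T^k\xi-\xi^*\|\le Cq^k\|\xi-\xi^*\|$ for all $\xi$ and $k$.*

*Proof.* Translate so that $x^*=0$ and $f(0)=0$, and write $(y_k,z_k)=\mathcal T^k\xi$. The function $\tilde f=f-\frac\mu2\|\cdot\|^2$ is convex and $\tilde L$-smooth, where $\tilde L=L-\mu$, and it is minimized at $0$. Put
$$g_k=\nabla\tilde f(y_k),\qquad \psi_k=\tilde f(y_k)-\|g_k\|^2/(2\tilde L)\ge0.$$
The iteration becomes
$$z_{k+1}=qz_k-\tfrac s\mu g_k,\qquad y_{k+1}=q^2\big(y_k-g_k/\tilde L\big)+\tfrac{2s}{1+s}z_{k+1}.$$

Smooth convex functions satisfy
$$\tilde f(x)\ge\tilde f(y)+\langle\nabla\tilde f(y),x-y\rangle+\tfrac1{2\tilde L}\|\nabla\tilde f(x)-\nabla\tilde f(y)\|^2.$$
Take $y=y_{k+1}$, and add the cases $x=y_k$ and $x=0$ with weights $q^2$ and $1-q^2$. The result is
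$$\psi_{k+1}-q^2\psi_k\le\tfrac{2s}{1+s}\langle g_{k+1},z_{k+1}\rangle-\tfrac1{\tilde L}\|g_{k+1}\|^2=\tfrac\mu{1-s^2}\big(q^2\|z_{k+1}\|^2-\|z_{k+2}\|^2\big).$$
So $\psi_k+\frac\mu{1-s^2}\|z_{k+1}\|^2$ contracts by the factor $q^2$ at each step, and $\|z_k\|\le Cq^k\|\xi\|$. The bound for $y_k$ follows from $\|y_{k+1}\|\le q^2\|y_k\|+\|z_{k+1}\|+\|z_k\|$. ∎

Fix $q_1\in(q,1)$ and choose an integer $m\ge1$ with $Cq^m\le q_1^m$. The function
$$\mathcal V(\xi)=\sum_{j=0}^{m-1}q_1^{-j}\|\mathcal T^j\xi-\xi^*\|$$
is Lipschitz. It satisfies $\mathcal V(\xi^*)=0$, $\mathcal V(\xi)\ge\|\xi-\xi^*\|$ and $\mathcal V(\mathcal T\xi)\le q_1\mathcal V(\xi)$.

### B.2 Putting the proof together

Below, the constants $C_i>0$ depend only on $n,\mu,L,R,\zeta,q_1$. For the iterates of Algorithm 1, put
$$\mathcal V_k=\mathcal V(\bar y^k,\bar z^k),\qquad a_k=\|\Pi Y^k\|,\qquad b_k=\|\Pi Z^k\|.$$

The subroutine preserves averages, and it multiplies the disagreement of $V^k$ by at most $(1-\lambda)^{T_k/\tau}\le q^{k+1}$. Since $L_i\le nL$, we also have
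$$\Big\|\frac1n\sum_i\nabla f_i(y_i^k)-\nabla f(\bar y^k)\Big\|\le La_k,\qquad \|\nabla F(Y^k)\|\le\sqrt n\,\zeta+nL(a_k+\sqrt n\,\mathcal V_k).$$
Consequently,
$$\mathcal V_{k+1}\le q_1\mathcal V_k+C_1a_k,\qquad a_{k+1}\le q^2a_k+b_k+b_{k+1},\qquad b_{k+1}\le C_2q^k(1+\mathcal V_k+a_k+b_k).$$

Set $\mathcal E_k=\mathcal V_k+\frac{C_1}{q_1-q^2}(a_k+b_k/q_1)$. Combining the three inequalities gives
$$\mathcal E_{k+1}\le q_1\mathcal E_k+C_3q^k(1+\mathcal E_k).$$
The sequence $\mathcal E_k$ is bounded, because $1+\mathcal E_k\le(1+\mathcal E_0)\prod_{j\ge0}(1+C_3q^j)$. Substituting this bound back into the recursion and using $q<q_1$, we get $\mathcal E_k\le C_4q_1^k$. By smoothness,
$$\max_if(y_i^k)-f(x^*)\le C_5q_1^{2k}.$$

This holds for every $q_1\in(q,1)$, and the algorithm does not depend on $q_1$. Hence $k_\varepsilon=(1+o(1))\log(1/\varepsilon)/(2\log(1/q))$ iterations suffice. The number of communication rounds is
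$$\sum_{k<k_\varepsilon}T_k\le\tau k_\varepsilon+\frac{k_\varepsilon(k_\varepsilon+1)}2\cdot\frac{\log(1/q)}{\log(1/\rho)}=(1+o(1))\,C^*\log^2(1/\varepsilon).\qquad∎$$
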